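# Lowering the worst-case convergence factor of positive concave fixed point iterations by a constant takes exponentially many deterministic queries: implications to power control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piotrowski and Cavalcante showed that iterating a continuous positive concave mapping $f$ with a fixed point $x^\star$ gives geometric convergence. If $x^\star\le\kappa f(0)$, the factor is at most $\gamma=1-1/\kappa$. We ask how much a deterministic algorithm can lower this factor, in the worst case in dimension $k$, with $n$ rounds of $M$ parallel queries. Each query returns all local information about $f$. For fixed $\kappa$ and $n\to\infty$, the best factor per round tends to $\gamma$ whenever $nM=e^{o(k)}$. For large $n\ge k^3$ and $\tau=\ln(nM)/k\le1/2$, the largest possible reduction is $\sqrt\tau$, up to a factor $\sqrt{\ln(1/\tau)}$ and constants depending on $\kappa$. In particular, the fixed point iteration reaches relative accuracy $\varepsilon$ with asymptotically the fewest deterministic queries if and only if $k/\ln\ln(1/\varepsilon)\to\infty$. The hard mappings occur in power control with base station assignment, if the number of base stations may grow with $nM$.

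## I. Introduction

Transmit powers and cell loads in wireless networks are often computed as fixed points of positive concave mappings [1]–[4]. The usual method is the iteration $x_{n+1}=f(x_n)$. Huang and Yates [3] proved its geometric convergence for minima of finitely many positive affine mappings. Piotrowski and Cavalcante [1] extended this result to every continuous positive concave mapping that has a fixed point $x^\star$. Their factor depends on a neighborhood of $x^\star$. As the neighborhood shrinks, it tends to $\gamma=1-1/\kappa$, where $\kappa$ is the smallest number with $x^\star\le\kappa f(0)$.

The spectral lower bounds in [1], [5] concern this particular iteration, so they leave open whether another algorithm has a better factor. Concavity suggests that one should. Supporting hyperplanes of $f$ are global upper bounds, which leads to the superlinear algorithm of Boche and Schubert [6]. Another acceleration is given in [4]. For scalar concave equations with slopes bounded away from zero and infinity, Wang, Chen, and Xia [7] recently showed that the minimax error after $n$ first-order queries is $\exp(-n\ln n+O(n))$.

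For related classes of mappings, the lower bounds known to us that recover the contraction factor use a new dimension for each query. Goyal and Grand-Clément [8] and Lee and Ryu [9] use affine chains against methods that satisfy a span condition. A single Jacobian solves these examples. Jang and Ryu [10] allow derivatives of any fixed order and even obtain the exact leading constant, but they use nonconcave Euclidean contractions and need $k>2n$.

Other lower bounds allow $n\gg k$ but do not identify a convergence factor. Diakonikolas, Guzmán, and Martínez-Rubio [11] treat value queries to mappings whose contraction factor tends to one with the target error. Nemirovski [12] proves that parallel convex minimization on the cube takes $\Omega((k/\ln(2Mk))^{1/3}\ln(1/\varepsilon))$ rounds of $M$ queries.

We show that $\gamma$ remains optimal for a number of queries that is exponentially larger than in [8]–[10], even for concave mappings and parallel queries, and we find where it stops being optimal. All results concern the worst case for deterministic algorithms.

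1. For fixed $\kappa$ and $\theta\in(0,1/16]$, there is $C$ such that, if $k\ge C\ln(4nM)$, then $n$ rounds of $M$ local queries leave a relative error of at least $\frac{\theta^2}{3}(\gamma(1-8\theta))^{n+1}$ (Proposition 1).
2. We give two algorithms that use only values of $f$ and lower the factor once the budget is large enough (Proposition 2). For large $n\ge k^3$ and $\tau=\ln(nM)/k\le 1/2$, the best reduction lies between multiples of $\sqrt{\tau/\ln(1/\tau)}$ and $\sqrt{\tau\ln(1/\tau)}$, with constants depending on $\kappa$ (Proposition 3).
3. For fixed $\kappa$ and one query per round, we characterize the dimensions in which the fixed point iteration is asymptotically optimal (Corollary 2).
4. We realize the lower bound in the power control model of [1], with twice the dimension and at most $nM+1$ candidate base stations per user (Corollary 3).

Standard facts used in the proofs are collected in the Appendix.

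## II. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $x[i]$ for the $i$th coordinate of $x\in\mathbb R^k$. Inequalities, minima, products $x\circ y$, and quotients $x/y$ of vectors are coordinatewise. The all-ones vector is $\mathbf 1$, the indicator vector of $S\subseteq[k]$ is $\mathbf 1_S$, and $a(S)=a\cdot\mathbf 1_S$. Throughout, $\kappa>1$ and $\gamma=1-1/\kappa$.

**Definition 1.** A mapping $f:\mathbb R^k_+\to\operatorname{int}(\mathbb R^k_+)$ is *positive concave* (PC) if each coordinate function $f_i$ is concave. The class $\mathcal P(k,\kappa)$ consists of the continuous PC mappings that have a fixed point $x^\star\le\kappa f(0)$. This fixed point is unique (Fact 1). The *relative error* of $x\in\mathbb R^k$ is
$$e(x)=\|x/x^\star-\mathbf 1\|_\infty .$$

**Definition 2.** A *local query* at $x\in\mathbb R^k_+$ returns the germ of $f$ at $x$. That is, two mappings give the same answer exactly when they agree on some neighborhood of $x$ in $\mathbb R^k_+$.

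An *$(n,M)$-algorithm* makes at most $M$ local queries in each of $n$ rounds and then outputs a vector. The queries of each round, and the output, are deterministic functions of the answers from earlier rounds. The algorithm knows $k,\kappa,n,M$, and computation is free.

We denote by $E(n,M,k)$ the infimum, over these algorithms, of the worst relative error on $\mathcal P(k,\kappa)$. The *best convergence factor* is
$$R(n,M,k)=E(n,M,k)^{1/n}.$$

A germ determines the value, all supergradients, and all derivatives that exist. The model therefore includes Newton-type methods, Anderson acceleration, and cutting plane methods.

Replacing $f$ by $x\mapsto f(x^\star\circ x)/x^\star$ preserves the class and relative errors, and it moves the fixed point to $\mathbf 1$. The next lemma is an elementary form of the convergence result in [1].

**Lemma 1.** Let $f\in\mathcal P(k,\kappa)$ with $x^\star=\mathbf 1$, and let $a_i^\star$ be a supergradient of $f_i$ at $\mathbf 1$. Then $a_i^\star\ge0$, $\|a_i^\star\|_1\le\gamma$, and
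$$\forall x\ge\mathbf 1\qquad 0\le f_i(x)-1\le a_i^\star\cdot(x-\mathbf 1)\le\gamma e(x).\tag{1}$$
Moreover, $e(f^n(0))\le\gamma^n$. Hence $R(n,M,k)\le\gamma$ for all $n,M,k$.

*Proof.* By Fact 1, $f$ is monotone and $a_i^\star\ge0$. The supergradient inequality at $0$ gives $1/\kappa\le f_i(0)\le1-\|a_i^\star\|_1$, and (1) follows. For $t\in[0,1]$, concavity gives $f((1-t)\mathbf 1)\ge(1-t)\mathbf 1+tf(0)\ge(1-\gamma t)\mathbf 1$. By induction, $(1-\gamma^n)\mathbf 1\le f^n(0)\le\mathbf 1$. ∎

## III. The best convergence factor for continuous PC mappings

Sect. III-A proves the lower bound. Sect. III-B gives two algorithms, one for many rounds and one for many queries per round. Sect. III-C compares the bounds.

### A. A lower bound for all deterministic algorithms

We construct a resisting oracle in the sense of Nemirovski and Yudin [13]. It keeps a large reservoir of affine functions, each of which averages a small set of coordinates. To answer a query, it picks a function that is lower at that point than almost all of the reservoir, and it discards the few exceptions. Functions used later are then invisible at that query. The oracle also raises the future fixed point on the averaged coordinates, which leaves room for the next round.

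With parallel queries, one small set of raised coordinates must nearly contain the supports of all functions picked in the round. The following lemma provides such a set. It is a counterpart of Talagrand's inequality on control by several points [14], with the roles of the set and the random points exchanged, and the proof uses his induction method.

**Lemma 2.** Let $\mathbb P$ be the uniform measure on a product $\Omega=\Omega_1\times\dots\times\Omega_s$ of finite sets, and let $Y,Y'$ be independent with law $\mathbb P$. For nonempty $A\subseteq\Omega$, put
$$d_A(Y,Y')=\min_{S\in A}\big|\{h\in[s]:S_h\notin\{Y_h,Y'_h\}\}\big|.$$
Then $\mathbb E\,(3/2)^{d_A(Y,Y')}\le1/\mathbb P(A)$.

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Let $B$ be the projection of $A$ onto the first $s-1$ coordinates, and let $A_\omega\subseteq B$ be the section at $\omega\in\Omega_s$. Put $u(\omega)=1-\mathbb P(A_\omega)/\mathbb P(B)$, so that $\mathbb P(A)=\mathbb P(B)(1-\mathbb Eu)$.

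Given $(Y_s,Y'_s)=(\omega,\omega')$, we have $d_A\le\min\{d_{A_\omega},d_{A_{\omega'}},1+d_B\}$, where empty sections are omitted. By induction, the conditional expectation of $(3/2)^{d_A}$ is at most
$$\frac1{\mathbb P(B)}\cdot\frac1{1-\min\{u(\omega),u(\omega'),1/3\}}.$$
Let $G(v)=\mathbb P(u>v)$ and $I(v)=\int_0^vG\ge vG(v)$. For $v\le1/3$, the function $w\mapsto w(1-vw)^2$ is nondecreasing on $[0,1]$. Hence $G(1-I)^2\le G(1-vG)^2\le(1-v)^2$. The expectation of the second factor is therefore
$$1+\int_0^{1/3}\frac{G(v)^2}{(1-v)^2}\,dv\le1+\int_0^{1/3}\frac{G(v)}{(1-I(v))^2}\,dv=\frac1{1-I(1/3)}\le\frac1{1-\mathbb Eu}.\qquad∎$$

**Proposition 1.** Let $0<\theta\le1/16$ and $D=\lceil\min\{\kappa,1/\theta\}\ln(1/\theta)\rceil$. If
$$k\ge26\,D\,\theta^{-2}\ln(4nM),\tag{2}$$
then every $(n,M)$-algorithm has relative error at least
$$\frac{\theta^2}{3}\big(\gamma(1-8\theta)\big)^{n+1}\tag{3}$$
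on some $f\in\mathcal P(k,\kappa)$ that is the minimum of at most $nM+1$ positive affine mappings.

*Proof.* Fix the algorithm. We may assume that it makes at least one query per round, and we extend its rules arbitrarily to all sequences of answers.

*1) Parameters.* Put
$$g=\gamma(1-\theta),\qquad q=\gamma(1-8\theta),\qquad t_j=\theta q^j,\qquad\delta=\frac1{4nM}.$$
Since $q\le1-1/\min\{\kappa,1/\theta\}$, we have $q^D\le\theta$.

Let $s=\lceil5\theta^{-1}\ln(1/\delta)\rceil$ and $b=\lceil5D/\theta\rceil$. By (2), $sb\le k$, so we can choose disjoint blocks $\Omega_1,\dots,\Omega_s\subseteq[k]$ of size $b$. We identify each $S\in\Omega=\prod_h\Omega_h$ with a subset of $[k]$ that has one element in each block. Put $a_S=(g/s)\mathbf 1_S$.

We need two estimates. If $\mathbb P(A)\ge\delta$, then Lemma 2, Markov's inequality, and $(2/3)^5<e^{-2}$ give
$$\mathbb P\big(d_A(Y,Y')>\theta s\big)\le(2/3)^{\theta s}/\delta\le\delta.\tag{4}$$
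If $W\subseteq[k]$ has at most $2D$ elements in each block, then a uniform $S$ satisfies $\mathbb E\,2^{|S\cap W|}\le(1+2D/b)^s\le e^{0.4\theta s}$. Therefore
$$\mathbb P\big(|S\cap W|>\theta s\big)\le e^{(0.4-\ln2)\theta s}\le e^{-\theta s/5}\le\delta.\tag{5}$$

*2) The oracle.* Start with $c_0=\mathbf 1$, $K_0=\Omega$, and $W_0=\emptyset$. We maintain $\mathbb P(K_j)\ge1/2$. In round $j$, let $X_j$ be the set of queries, and define
$$\varphi_j(S)=\min_{1\le i\le j}\big(a_S\cdot c_{i-1}+2\theta gt_i\big)+\theta gt_j .$$
For each $S$, these numbers decrease strictly with $j$.

For $x\in X_j$, let $v_x$ be the smallest number such that
$$A_x=\{S\in K_{j-1}:a_S\cdot x-\varphi_j(S)\le v_x\}$$
has measure at least $\delta$. (We suppress the dependence on $j$.) By (4) and $M\delta<1$, there is one pair $Y,Y'$ with $d_{A_x}(Y,Y')\le\theta s$ for all $x\in X_j$. Put $Z_j=Y\cup Y'$, and choose $S_x\in A_x$ with $|S_x\setminus Z_j|\le\theta s$. Define
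$$T_j=Z_j\setminus W_{j-1},\qquad W_j=\bigcup_{\max\{1,j-D+1\}\le i\le j}Z_i,\qquad c_j=c_{j-1}+t_j\mathbf 1_{T_j},$$
$$\psi_j(y)=\min_{x\in X_j}\big(a_{S_x}\cdot y-\varphi_j(S_x)\big).$$
The oracle answers the queries of round $j$ with the germs of
$$f^{(j)}(y)=\min_{1\le i\le j}\big(c_i+\psi_i(y)\mathbf 1\big).$$
It then updates the reservoir to
$$K_j=\big\{S\in K_{j-1}:\ |S\cap W_j|\le\theta s,\ \text{ and }\ a_S\cdot x-\varphi_j(S)\ge v_x\text{ for all }x\in X_j\big\}.$$
By minimality of $v_x$, each query removes measure less than $\delta$. By (5), the condition on $W_j$ removes at most $\delta$. All rounds together remove at most $n(M+1)\delta\le1/2$, so the construction can be completed.

*3) Two final mappings.* Choose $S_*\in K_n$, and let $z$ be either $c_n$ or $c_n+\theta t_{n+1}\mathbf 1$. Put $c_{n+1}=z$, $\psi_{n+1}(y)=a_{S_*}\cdot(y-z)$, and
$$f(y)=\min_{1\le j\le n+1}\big(c_j+\psi_j(y)\mathbf 1\big).\tag{6}$$
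This is a minimum of at most $nM+1$ affine mappings with nonnegative slopes. The next two parts apply to both choices of $z$.

*4) The fixed point is $z$.* Any $D$ consecutive sets $T_i$ are pairwise disjoint. Hence, for $0\le j\le n$, we have $z\ge c_j$ and
$$\|z-c_j\|_\infty\le\frac{t_{j+1}}{1-q^D}+\theta t_{n+1}\le\frac{t_{j+1}}{1-2\theta}\le g(1-5\theta)t_j.\tag{7}$$
The last step uses $1-8\theta\le(1-\theta)(1-2\theta)(1-5\theta)$.

A set $S=S_x$ chosen in round $j$ lies in $K_{j-1}$, so $|S\cap W_{j-1}|\le\theta s$. Together with $|S\setminus Z_j|\le\theta s$, this gives $|S\cap T_j|\ge(1-2\theta)s$. Also $\varphi_j(S)\le a_S\cdot c_{j-1}+3\theta gt_j$. Consequently,
$$\psi_j(z)\ge\psi_j(c_j)\ge g(1-5\theta)t_j\qquad(1\le j\le n).\tag{8}$$
By (7) and (8), the first $n$ terms in (6) are at least $z$ at $y=z$. The last term equals $z$. Thus $f(z)=z$.

Taking $j=0$ in (7) gives $z\le(1+\gamma\theta)\mathbf 1$. Each $\psi_j$ is $g$-Lipschitz in the maximum norm and nonnegative at $z$, so $\psi_j(0)\ge-g(1+\gamma\theta)$. Since $(1-\gamma+g)(1+\gamma\theta)=1-\gamma^2\theta^2<1$, we obtain
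$$f_i(0)\ge1-g(1+\gamma\theta)>(1-\gamma)(1+\gamma\theta)\ge z[i]/\kappa.\tag{9}$$
Therefore $f\in\mathcal P(k,\kappa)$, and all its affine pieces are positive.

*5) The answers agree with $f$.* We claim that
$$\psi_m(x)>v_x\ge\psi_j(x)\qquad(x\in X_j,\ j<m\le n+1).\tag{10}$$
The second inequality holds because $S_x\in A_x$. If $m\le n$, every set $S$ used in $\psi_m$ lies in $K_j$. Hence $a_S\cdot x-\varphi_m(S)>a_S\cdot x-\varphi_j(S)\ge v_x$.

For $m=n+1$, the same argument applies once we know that $a_{S_*}\cdot z<\varphi_j(S_*)$. Fix $i\le j$ and split $i,\dots,n$ into consecutive groups of $D$ indices, the last possibly shorter. For a group $h,\dots,h'$, the sets $T_h,\dots,T_{h'}$ are disjoint subsets of $W_{h'}$, and $|S_*\cap W_{h'}|\le\theta s$. The group thus contributes at most $\theta gt_h$ to $a_{S_*}\cdot(c_n-c_{i-1})$. Summing over the groups gives
$$a_{S_*}\cdot(c_n-c_{i-1})\le\frac{\theta gt_i}{1-q^D}\le2\theta gt_i .$$
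Moreover, $a_{S_*}\cdot(z-c_n)\le\theta gt_{n+1}<\theta gt_j$. Adding these bounds and minimizing over $i$ gives $a_{S_*}\cdot z<\varphi_j(S_*)$, which proves (10).

Since $c_m\ge c_j$, inequality (10) and continuity show that $f=f^{(j)}$ near each $x\in X_j$.

*6) Conclusion.* By induction on the rounds, the algorithm makes the same queries and gives the same output for both mappings. Their fixed points differ by $\theta t_{n+1}=\theta^2q^{n+1}$ in each coordinate, and both are at most $\frac{17}{16}\mathbf 1$. One of the two relative errors is therefore at least $\frac8{17}\theta^2q^{n+1}$, which exceeds (3). ∎

**Remark 1.** The mapping $\min\{f,2\cdot\mathbf 1\}$ has the same fixed point and the same value at $0$ as (6), and its germs are determined by those of $f$. It is bounded, so its asymptotic mapping is zero. The bound (3) thus holds even among mappings of spectral radius zero, for which the spectral lower bound in [1] is vacuous.

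The required dimension is polynomial in $\kappa$. This excludes, for example, a deterministic method with $O(\sqrt\kappa\ln(1/\varepsilon))$ rounds on the whole class.

**Corollary 1.** Let $\kappa\ge16$, $0<\varepsilon\le\kappa^{-3}$, and $k\ge52\kappa^3(\ln\kappa)\ln(4nM)$. If $E(n,M,k)\le\varepsilon$, then $n+1\ge\kappa\ln(1/\varepsilon)/126$.

*Proof.* Apply Proposition 1 with $\theta=1/\kappa$. Then $D\le2\kappa\ln\kappa$ and $\gamma(1-8\theta)\ge1-9/\kappa\ge e^{-21/\kappa}$. Hence $e^{-21(n+1)/\kappa}\le3\kappa^2\varepsilon\le3\varepsilon^{1/3}\le\varepsilon^{1/6}$. ∎

### B. Two algorithms that lower the factor

For fixed $\kappa$, Proposition 1 lasts for about $\exp(\theta^2k)$ queries, up to a logarithm in the exponent. Two combinatorial lemmas explain why the power $\theta^2$ cannot be improved. The first is an ordered version of the bound on cover-free families [15], [16]. The argument is Füredi's [16]. We include it because our hypothesis involves only earlier sets.

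For an integer $r\ge2$, put
$$p=\lceil2k/r^2\rceil,\qquad B(k,r)=\sum_{h=0}^p\binom kh .$$

**Lemma 3.** Let $S_1,\dots,S_L\subseteq[k]$. If no $S_m$ is contained in a union of at most $r$ earlier sets, then $L\le r+B(k,r)$.

*Proof.* Mark $m$ if $S_m$ has a subset of size at most $p$ that lies in no earlier set. Different marked indices have different such subsets, so at most $B(k,r)$ indices are marked.

Let $m$ be unmarked, and let $Q$ be a union of $h\le r$ earlier sets. Then $|S_m\setminus Q|>(r-h)p$, because otherwise $r-h$ further earlier sets would cover $S_m\setminus Q$. Any $r+1$ unmarked sets would therefore have a union of size greater than $pr(r+1)/2\ge k$, which is impossible. ∎

The second lemma is a routine random construction.

**Lemma 4.** There is a family $\mathcal U$ of at most $\lceil32rk\,e^{2k/r^2}\rceil$ subsets of $[k]$ with the following property. For every $T\subseteq[k]$ with $|T|\le k/r$ and every $a\in\mathbb R^k_+$, some $U\in\mathcal U$ satisfies
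$$U\cap T=\emptyset,\qquad a(U)\ge\frac{a([k]\setminus T)}{4r}.$$

*Proof.* Draw the stated number of sets independently, including each element independently with probability $1/r$. Fix $T$. Since $1-1/r\ge e^{-2/r}$, the expected number $\mu$ of sets that avoid $T$ is at least $32rk$.

By Fact 2, the probability that more than $2\mu$ sets avoid $T$ is at most $e^{-4k}$. For $l\notin T$, the same bound holds for the probability that fewer than $\mu/(2r)$ sets avoid $T$ and contain $l$. There are at most $(k+1)2^k<e^{4k}$ such events in total, so some outcome avoids them all. For this outcome, the average of $a(U)$ over the sets avoiding $T$ is at least $a([k]\setminus T)/(4r)$. ∎

**Proposition 2.** Let $r\ge2$ be an integer, and put
$$\sigma=\frac{\gamma^2}{40\kappa^4r},\qquad J=\lceil\kappa\ln(\kappa/\sigma)\rceil,\qquad H=\big\lceil\log_2\big(4\kappa^4(2/\gamma)^n\big)\big\rceil .$$
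Assume one of the following:

- (i) $n-1\ge2kJ\,(r+2+B(k,r))$;
- (ii) $n-1\ge2kJ(r+1)$ and $M\ge1+kH\lceil32rk\,e^{2k/r^2}\rceil$.

Then some $(n,M)$-algorithm that uses only values of $f$ has relative error at most $\kappa(\gamma-\sigma/2)^{n-1}$ on $\mathcal P(k,\kappa)$. In case (i), it makes one query per round.

*Proof.*

*1) Common setup.* The first round evaluates $f(0)$ and sets $x_0=0$ and $x_1=\kappa f(0)\ge x^\star$. We replace $f$ by $\min\{f,x_1\}$, which lies in the same class and has the same fixed point. Thus $f(x_1)\le x_1$. Both algorithms then take steps $j=1,\dots,n-1$, of one round each, such that
$$x^\star\le x_{j+1}\le f(x_j)\le x_j\quad\text{and}\quad f(x_{j+1})\le x_{j+1}.\tag{11}$$
The output is $x_n$.

The algorithms commute with rescaling of the coordinates, so in the analysis we assume $x^\star=\mathbf 1$. Put $y_j=x_j-\mathbf 1$ and $e_j=e(x_j)$. By (1) and (11),
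$$1+e_j\le\kappa,\qquad e_{j+1}\le\gamma e_j.$$
Also $\kappa\gamma^J\le\sigma$. We may assume $e_n\ge(\gamma/2)^n$, since otherwise the claim holds.

Call step $j$ *slow* if $e_{j+1}\ge(\gamma-\sigma)e_j$. For a slow step, choose a coordinate $i_j$ with $y_{j+1}[i_j]=e_{j+1}$. By (11),
$$f_{i_j}(x_j)-1\ge(\gamma-\sigma)e_j.\tag{12}$$
It suffices to show that at most half of the steps are slow, because then
$$e_n\le\kappa\big(\gamma(\gamma-\sigma)\big)^{(n-1)/2}\le\kappa(\gamma-\sigma/2)^{n-1}.$$

*2) The algorithm for case (i).* This is a secant method. Let $\mathcal L_{j,i}$ be the set of functions $\ell(x)=f_i(x_j)+a\cdot(x-x_j)$ with $a\ge0$ and $\ell(x_h)\ge f_i(x_h)$ for $0\le h<j$. Define
$$\Phi_j(x)[i]=\max_{\ell\in\mathcal L_{j,i}}\ell(x),$$
and let $x_{j+1}$ be the fixed point of $\Phi_j$.

The set $\mathcal L_{j,i}$ contains a supporting function of $f_i$ at $x_j$, so it is nonempty and $\Phi_j\ge f$. The constraint at $x_0=0$ gives $a\cdot x_j\le x_j[i]-f_i(0)$. Hence the maximum is attained, and $\Phi_j$ is a contraction in the norm $\|\cdot/x_j\|_\infty$. It is monotone and maps the order interval $[x^\star,x_j]$ into $[x^\star,f(x_j)]$. Its fixed point lies in the latter interval, and $f(x_{j+1})\le\Phi_j(x_{j+1})=x_{j+1}$. This proves (11).

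*3) Slow steps in case (i).* Let $j\ge J$ be slow. Choose $\ell_j\in\mathcal L_{j,i_j}$ attaining the maximum at $x_{j+1}$, and write $\ell_j(\mathbf 1+y)=1+\beta_j+a_j\cdot y$. We have $\beta_j+a_j\cdot y_{j+1}=e_{j+1}$ and $\ell_j(0)\ge1/\kappa$. These relations give, in turn,
$$\beta_j\le e_{j+1}\le\sigma,\qquad\|a_j\|_1\le\gamma+\sigma<1,\qquad\beta_j\ge(1/\kappa-\sigma)e_{j+1}.\tag{13}$$
Put $w_j=\mathbf 1-y_j/e_j\in[0,1]^k$ and $\nu=\gamma/\kappa$. Divide the slow steps $j\ge J$ into $kJ$ classes, according to $i_j$ and $j\bmod J$.

Let $j<m$ belong to the same class. Then $\beta_m\le e_{m+1}\le\sigma e_j$. Since $\ell_m(x_j)\ge f_{i_j}(x_j)$, inequality (12) gives $a_m\cdot y_j\ge(\gamma-2\sigma)e_j$. Therefore
$$\|a_m\|_1\ge\gamma-2\sigma,\qquad a_m\cdot w_j\le3\sigma.\tag{14}$$
On the other hand, $\ell_m(x_m)=f_{i_m}(x_m)$, so (1) gives $a_m\cdot y_m\le\gamma e_m-\beta_m$. By (13), $\beta_m\ge(1/\kappa-\sigma)(\gamma-\sigma)e_m\ge(\nu-\sigma)e_m$. Combining this with (14), we obtain
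$$a_m\cdot w_m\ge\nu-3\sigma\ge3\nu/4.\tag{15}$$
Define $S_j=\{l:w_j[l]\ge\nu/4\}$. By (13)–(15),
$$a_m(S_m)\ge\frac\nu2,\qquad a_m(S_j)\le\frac{12\sigma}\nu<\frac\nu{2r}.$$
Thus $S_m$ is not covered by $r$ earlier sets of its class. We delete the first member of each class and apply Lemma 3. The number of slow steps is at most $J+kJ(1+r+B(k,r))$, which is at most $(n-1)/2$ by (i).

*4) The algorithm for case (ii).* This method guesses some of the coordinates that are about to decrease. Let $\mathcal U$ be the family from Lemma 4. The algorithm keeps sets $V_{j,i}\subseteq[k]$ for $i\in[k]$, with $V_{j,i}=[k]$ for $j\le J$. In step $j$, it queries $x_j$ and all points
$$x_j\circ\big(\mathbf 1-2^{-h}\mathbf 1_{U\cap V_{j,i}}\big),\qquad U\in\mathcal U,\quad i\in[k],\quad 1\le h\le H.$$
A queried point $x$ is *accepted* if $x\ge f(x_j)$. In particular, $x_j$ is accepted. The next iterate is the minimum of $f(x)$ over the accepted points. Monotonicity gives $f(f(x_j))\le x_{j+1}\le f(x_j)$, and (11) follows.

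To update the sets, let $\alpha_j=\|\mathbf 1-f(x_j)/x_j\|_\infty$. If $\alpha_j=0$, the algorithm outputs the fixed point $x_j$. Otherwise, let $\lambda_j$ be the largest integer power of two not exceeding $\alpha_j/(2\kappa^2)$, and put
$$T_j=\{l:f_l(x_j)>(1-\lambda_j)x_j[l]\}.$$
Once $x_{j+J}$ is available, say that $(j,i)$ *passes* if
$$\frac{f_i(x_j)}{x_{j+J}[i]}-1\ge(\gamma-2\sigma)\,\|x_j/x_{j+J}-\mathbf 1\|_\infty .$$
If $(j,i)$ passes and $|T_j\cap V_{j,i}|>k/r$, set $V_{j+J,i}=V_{j,i}\setminus T_j$, and call this a *removal*. Otherwise set $V_{j+J,i}=V_{j,i}$. For each $i$ and each residue of $j$ modulo $J$, there are fewer than $r$ removals.

*5) Slow steps in case (ii).* By (1) and $1+e_j\le\kappa$, we have $e_j/\kappa^2\le\alpha_j\le e_j$. Hence
$$\frac{e_j}{4\kappa^4}\le\lambda_j\le\frac{e_j}{2\kappa^2}.\tag{16}$$
Since $\alpha_j<1$ and $e_j\ge(\gamma/2)^n$, we have $\lambda_j=2^{-h}$ with $1\le h\le H$. For $l\in T_j$,
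$$y_j[l]\le\gamma e_j+\kappa\lambda_j\le\Big(1-\frac1{2\kappa}\Big)e_j.\tag{17}$$

Dividing a vector in $[\mathbf 1,\kappa\mathbf 1]$ by $x_{j+J}$ lowers each coordinate by an amount between $0$ and $\kappa e_{j+J}\le\sigma e_j$. This has two consequences. First, by (12), the pair $(j,i_j)$ passes whenever $j\le n-J$ is slow. Second, if $(j,i)$ passes, then
$$a_i^\star\cdot y_j\ge f_i(x_j)-1\ge(\gamma-2\sigma)(1-\sigma)e_j\ge(\gamma-3\sigma)e_j.$$
By (17) and $\|a_i^\star\|_1\le\gamma$, every passing pair therefore satisfies
$$\|a_i^\star\|_1\ge\gamma-3\sigma,\qquad a_i^\star(T_j)\le6\kappa\sigma.\tag{18}$$

Suppose that a slow step $j\le n-J$ causes no removal for $i=i_j$, and write $V=V_{j,i}$. Then $|T_j\cap V|\le k/r$. The complement of $V\setminus T_j$ is a union of at most $r$ sets that satisfy (18), so
$$a_i^\star(V\setminus T_j)\ge\gamma-3\sigma-6\kappa\sigma r\ge\gamma/2.$$
Apply Lemma 4 to the set $T_j\cap V$ and the vector $a_i^\star\circ\mathbf 1_V$. It gives $U\in\mathcal U$ with $U\cap V\cap T_j=\emptyset$ and $a_i^\star(U\cap V)\ge\gamma/(8r)$. The point $x=x_j\circ(\mathbf 1-\lambda_j\mathbf 1_{U\cap V})$ is queried and accepted. By (1) and (16),
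$$e_{j+1}\le f_i(x)-1\le\gamma e_j-\frac{\gamma\lambda_j}{8r}\le\Big(\gamma-\frac\gamma{32\kappa^4r}\Big)e_j<(\gamma-\sigma)e_j.$$
This contradicts slowness. Every slow step $j\le n-J$ thus causes a removal. The number of slow steps is at most $kJr+J$, which is at most $(n-1)/2$ by (ii). ∎

### C. The size of the best improvement

We can now compare the bounds. Once there are enough rounds, the best improvement per round depends, up to a logarithm, only on the total number of queries.

**Proposition 3.** For every $\kappa>1$, there are positive constants $C_1,C_2,n_0$ with the following property. Let $k,M\ge1$, let $n\ge\max\{n_0,k^3\}$, and put
$$\tau=\min\Big\{\frac12,\frac{\ln(nM)}k\Big\}.$$
Then
$$C_1\sqrt{\frac\tau{\ln(1/\tau)}}\ \le\ \gamma-R(n,M,k)\ \le\ C_2\sqrt{\tau\ln(1/\tau)}.\tag{19}$$
If $M>n^4$, the left-hand side can be replaced by $C_1\sqrt\tau$. The same statements hold if queries return only values.

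*Proof.* Implied constants depend only on $\kappa$. We take $n_0\ge4$, so that $\tau\ge1/(2k)$.

*1) The right inequality.* Put $\theta=11\sqrt{\kappa\tau\ln(1/\tau)}\ge\tau$. If $\theta>1/16$, then $\gamma-R\le16\theta$ trivially. Otherwise $\tau=\ln(nM)/k$, $D\le2\kappa\ln(1/\tau)$, and $\ln(4nM)\le2\tau k$, so (2) holds. With $q=\gamma(1-8\theta)\ge\gamma/2$, Proposition 1 gives
$$R\ge q\,(\theta^2q/3)^{1/n}\ge\gamma-8\theta-O\big(\ln(2k)/n\big).$$
Since $\theta\ge1/(2k)$ and $k\le n^{1/3}$, the last term is at most $\theta$ for large $n_0$.

*2) The left inequality for $M\le n^4$.* Take $r=\lceil A\sqrt{\ln(1/\tau)/\tau}\,\rceil$, where the absolute constant $A$ is so large that $r\ge2$ and
$$(2/r^2)\ln(er^2/2)\le\tau/50\quad\text{for all }\tau\in(0,1/2].$$
Then $r=O(k)$ and $J=O(\ln n)$. By Fact 3 and $k\tau\le5\ln n$,
$$B(k,r)\le(ek/p)^p\le ek\exp\Big(\frac{2k}{r^2}\ln\frac{er^2}2\Big)\le ek\,n^{1/10}.$$
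The right-hand side of condition (i) in Proposition 2 is thus $O(k^2n^{1/10}\ln n)=o(n)$. Hence (i) holds for large $n_0$.

*3) The left inequality for $M>n^4$.* Take $r=\lceil10/\sqrt\tau\,\rceil=O(k)$. Then $2kJ(r+1)=O(k^2\ln n)=o(n)$. Since $k\tau\le\frac54\ln M$, we have $e^{2k/r^2}\le M^{1/40}$. As $H=O(n)$, condition (ii) asks for $O(k^3nM^{1/40})=O(M^{21/40})$ queries per round. Hence (ii) holds for large $n_0$.

In both of the last two cases, Proposition 2 gives
$$R\le(\gamma-\sigma/2)(2\kappa/\gamma)^{1/n}\le\gamma-\sigma/2+O(1/n).$$
Because $1/\sigma=O(k)=O(n^{1/3})$, this is at most $\gamma-\sigma/4$ for large $n_0$. Substituting $r$ proves the claims. The algorithms use only values, and the lower bound remains valid for weaker queries. ∎

**Corollary 2.** Fix $\kappa>1$.

- (i) Along any sequence with $n\to\infty$ and $\ln(nM)/k\to0$, we have $R(n,M,k)\to\gamma$.
- (ii) Along a sequence with $n\to\infty$, we have $R(n,1,k)\to\gamma$ if and only if $(\ln n)/k\to0$.
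- (iii) Let $k=k(\varepsilon)$, and let $Q(\varepsilon)$ be the least $n$ with $E(n,1,k)\le\varepsilon$. As $\varepsilon\to0$,
$$Q(\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{\ln(1/\gamma)}\quad\Longleftrightarrow\quad\frac k{\ln\ln(1/\varepsilon)}\to\infty .$$

*Proof.* (i) For each fixed $\theta$, condition (2) eventually holds, so $\liminf R\ge\gamma(1-8\theta)$. Lemma 1 gives $R\le\gamma$.

(ii) Sufficiency follows from (i). If $(\ln n)/k$ is bounded away from zero along a subsequence, then eventually $n\ge k^3$ on it. By (19), $R$ stays bounded away from $\gamma$ there.

(iii) Put $n_\varepsilon=\ln(1/\varepsilon)/\ln(1/\gamma)$. Lemma 1 gives $Q\le\lceil n_\varepsilon\rceil$. Fix $\eta\in(0,1/2)$ and let $n=\lfloor(1-\eta)n_\varepsilon\rfloor$, so that $\ln n\sim\ln\ln(1/\varepsilon)$.

If $k/\ln\ln(1/\varepsilon)\to\infty$, then (i) gives $E(n,1,k)=\varepsilon^{1-\eta+o(1)}>\varepsilon$. Since $E$ is nonincreasing in $n$, we have $Q>n$ for small $\varepsilon$, and $\eta$ is arbitrary.

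Otherwise, along a subsequence, (19) gives $R(n,1,k)\le\gamma'$ with $\gamma'<\gamma$ independent of $\eta$. For small enough $\eta$, this yields $Q\le n$ eventually along that subsequence. ∎

## IV. Applications

We consider joint power control and base station assignment [3], which is the single-antenna case of the model in [1, Sect. IV-A]. User $u$ may connect to any base station in a set $\mathcal B_u$, and the channel gain from user $l$ to base station $b$ is $G_{l,b}>0$. We normalize the noise term and the signal-to-interference-plus-noise ratio targets to one. If the targets are feasible, the least feasible power vector is the fixed point of
$$f_u(x)=\min_{b\in\mathcal B_u}\frac{1+\sum_{l\ne u}G_{l,b}\,x[l]}{G_{u,b}}.\tag{20}$$
An evaluation of $f$ corresponds to a round of interference measurements. A local query also reveals the normalized gains at each user's best base station, when that station is unique.

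The mappings (6) are not of the form (20), because $f_u$ may depend on $x[u]$. Two groups of users remove this dependence.

**Corollary 3.** Under the hypotheses of Proposition 1, every $(n,M)$-algorithm in dimension $2k$ has relative error at least (3) on some mapping in $\mathcal P(2k,\kappa)$ of the form (20), with $|\mathcal B_u|\le nM+1$ for all $u$.

*Proof.* Write $x=(x',x'')$ with $x',x''\in\mathbb R^k_+$. Run one copy of the construction in Proposition 1 on the first halves of the queries, and another copy on the second halves. Mark their objects with one and two primes, respectively. Replace (6) by
$$\tilde f(x)=\Big(\min_j\big(c'_j+\psi''_j(x'')\mathbf 1\big),\ \min_j\big(c''_j+\psi'_j(x')\mathbf 1\big)\Big),$$
and answer round $j$ using the first $j$ terms.

The bounds in (7) and (8) are the same for both copies, so $(z',z'')$ is the fixed point of $\tilde f$. The proof of (9) is unchanged, and (10) shows that the answers agree with $\tilde f$. No coordinate $\tilde f_u$ depends on $x[u]$.

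To make all gains positive, add $\eta\sum_{l\ne u}x[l]$ to $\tilde f_u$ and to the answers, where $0<\eta<(1-g)/(4k)$. The result is a contraction in the maximum norm with factor at most $(1+g)/2$. Its fixed point differs from $(z',z'')$ by $O(\eta)$, uniformly over the queries. Both (9) and Part 6 of the proof of Proposition 1 have slack that does not depend on the queries. A sufficiently small $\eta$, fixed in advance, therefore preserves membership in $\mathcal P(2k,\kappa)$ and the bound (3).

Coordinate $u$ is now a minimum of at most $nM+1$ functions $\alpha_0+\sum_{l\ne u}\alpha_lx[l]$ with positive coefficients. For each such function, create a base station $b$ that is available only to user $u$, and set $G_{u,b}=1/\alpha_0$ and $G_{l,b}=\alpha_l/\alpha_0$. ∎

**Remark 2.** Corollary 3 is consistent with superlinear convergence results such as [6], which describe the limit $n\to\infty$ for a fixed mapping. It shows that the fast phase of a deterministic method based on local information can be postponed for exponentially many rounds in the number of users. The corollary does not apply to a controller that knows all channel gains. We also claim no lower bound for the load estimation mappings in [1, Sect. IV-B], although Proposition 2 applies to those that belong to $\mathcal P(k,\kappa)$.

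## V. Summary and final remarks

For fixed $\kappa$ and a growing number of rounds, no deterministic algorithm with $e^{o(k)}$ local queries lowers the worst-case factor $1-1/\kappa$ by a constant. This holds however the queries are grouped into rounds. With $e^{\tau k}$ queries, $\tau\le1/2$, and at least $\max\{n_0,k^3\}$ rounds, the best reduction is $\sqrt\tau$ up to logarithmic factors. At this precision, derivatives are no more useful than values.

The two sides of (19) differ by a factor of order $\ln(1/\tau)$, or $\sqrt{\ln(1/\tau)}$ when $M>n^4$. We have not closed this gap or matched the dependence of the constants on $\kappa$. The resisting oracle relies on determinism, and we make no claim about randomized algorithms.

## Appendix: Definitions and Known Results

A vector $a$ is a *supergradient* of a concave function $h$ at $x$ if $h(y)\le h(x)+a\cdot(y-x)$ for all $y$ in its domain. Supergradients exist at interior points.

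**Fact 1** ([2], [4]; see also [1, Sect. II]). A continuous PC mapping is monotone, meaning that $x\le y$ implies $f(x)\le f(y)$, and it has at most one fixed point. By monotonicity, all supergradients of its coordinate functions are nonnegative.

**Fact 2** (Chernoff bounds). If $X$ is binomial with mean $\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

**Fact 3.** For integers $1\le p\le k$, we have $\sum_{h=0}^p\binom kh\le(ek/p)^p$.
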